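# Minimax Regret for Second-Order Sparse Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from high-dimensional streams calls for classifiers that are both accurate and sparse. The second-order algorithm of Wang, Wu, Zhao and Hoi has a hinge-loss regret bound that is quadratic in the comparator's weights and scores, and it carries no sparsity guarantee. We give a randomized algorithm, built from rank-one updates, whose bound charges large weights only linearly and charges scores only where the comparator errs. Suppose that $\|x_t\|_1\le X$ and that the comparator has hinge loss at most $L$ and $\ell_p$ norm at most $B/X$, where $1\le p\le2$. The expected regret is then $O(\Gamma+\sqrt{\Gamma L})$ with $\Gamma=d\ln(1+B^p/d)$, whatever the length of the stream. This is minimax optimal. For classifiers limited to $k$ features, where $(256B)^p\le k<d/2$ and $B\ge4$, we show that the minimax regret is $\Theta(B^p+\sqrt{B^pL}+BL/k^{1/p})$, and our algorithm attains it.

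## 1 Introduction

Tasks such as spam filtering present a long stream of examples with very many features. A learner for such a stream should suffer little loss, update cheaply, and predict from few features. Sparse online learning addresses these needs by thresholding the weights of an online algorithm.

In round $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|_1\le X$, outputs a score $q_t$, and then observes $y_t\in\{-1,+1\}$. Write $[a]_+=\max(a,0)$, $[a]_-=\max(-a,0)$ and $\ell(m)=[1-m]_+$. The loss of a comparator $w$ and the regret against it are
$$L_T(w)=\sum_{t=1}^T\ell(y_tw^\top x_t),\qquad R_T(w)=\sum_{t=1}^T\ell(y_tq_t)-L_T(w).$$

Wang, Wu, Zhao and Hoi [1] proposed a second-order algorithm, SSOL, with parameters $\eta,r>0$, matrix $A_T=I+r^{-1}\sum_tx_tx_t^\top$ and threshold $\lambda/t$. Their main result, Theorem 3 of [1], is
$$R_T(w)\le\frac{w^\top A_Tw}{2\eta}+\frac{\eta r}{2}\,d\ln\Big(1+\frac{X^2T}{r}\Big)+\lambda X(\ln T+1).\tag{1}$$
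This guarantee has three limitations.

- **Scores.** The term $w^\top A_Tw$ contains every $(w^\top x_t)^2$. It therefore grows linearly in $T$ even if $w$ has zero loss.
- **Weights.** Each weight is charged quadratically, so a few strong features are expensive.
- **Sparsity.** The threshold tends to zero, and nothing bounds the number of nonzero weights.

We remove all three. Section 2 discusses earlier work, Section 3 analyzes a general update, and Section 4 derives two classifiers from it. Section 5 proves matching lower bounds, and Section 6 concludes.

Our contributions are as follows.

- We prove a regret bound that recovers (1) up to absolute constants. It replaces the squared weights by a penalty of linear growth, and replaces $\sum_t(w^\top x_t)^2$ by
$$V_T(w)=\sum_{t=1}^Th\big([y_tw^\top x_t]_-\big),\qquad h(a)=\min\{a^2,|a|\}.$$
This quantity is at most $\sum_t(w^\top x_t)^2$ and at most $L_T(w)$.
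- We enforce a hard budget on the number of nonzero weights, with regret independent of $T$. For example, if $w$ has zero loss, then $O(\|w\|_1X)$ features per round suffice for total expected loss $O(\|w\|_1X)$, in any dimension.
- We determine the minimax regret up to absolute constants for every $p\in[1,2]$, with and without the budget.

Throughout, the example sequence is arbitrary but fixed, and expectations are over the learner's coin tosses.

## 2 Related Work

### 2.1 Online Learning

The Perceptron mistake bound is quadratic in $\|w\|_2$. Exponential weights can trade this dependence for a factor of the dimension, and Foster and Krishnamurthy [2] implement that approach for the hinge loss by log-concave sampling.

Bullins, Guzmán, Martínez-Rubio and Molina [3] recently determined the sequential fat-shattering dimension of $\ell_p$ balls against Euclidean-bounded data, up to logarithmic factors. At unit scale it is essentially our $\Gamma$, so the faster dependence on the norm for $p<2$ is their discovery. Their results and the efficient methods of [4] concern convex optimization. Such dimension estimates also yield nonconstructive regret bounds, with logarithmic losses, through [5]. Our bound has no extra logarithms, depends on $L$ instead of $T$, and is attained by an explicit sparse algorithm.

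### 2.2 Sparse Online Learning

Truncated gradient [6] and regularized dual averaging [7] encourage sparsity by shrinking weights. Trade-offs between accuracy and support size in batch learning appear in [8]. For the square loss, Gerchinovitz [9] bounds the regret against sparse comparators, and Foster, Kale and Karloff [10] prove hardness for learners that observe few features. Our learner predicts from few features but sees the whole example afterwards.

### 2.3 Second-order Online Learning

Bound (1) belongs to the line of the second-order Perceptron [11], Online Newton Step [12] and mirror descent with varying regularizers [13]. Later full-matrix methods such as [14] remove the need for tuning, but their bounds still involve a quadratic form in the comparator.

The closest algorithm to ours is that of Sakaue [15], who obtains minimax small-loss regret in online convex optimization. It removes a rank-one curvature term once the iterate has moved far enough along it. We use a rule of this kind and do not claim it as new. Related deletions occur in cutting-plane methods [16, 17], and [17] attains the $p=2$ form of $\Gamma$ for convex feasibility. Sampling rank-one terms by leverage comes from [18, 19]. Our use of slack between a loss and its surrogate follows van der Hoeven [20].

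We add two ingredients. The discard rule is applied to the ridge penalty itself, which makes large weights cheap. The step length is corrected for the sampling, which produces $V_T(w)$. To our knowledge, the resulting Theorems 1, 3 and 4 are new.

## 3 A General Second-Order Framework

We first describe an update that accepts arbitrary directions, and then prove the lemma on which both classifiers rest.

### 3.1 General Update

Fix $\alpha>0$, an integer $J\ge0$, and $b\in(0,10^{-3}]$. The state is a vector $u$ and a list of *terms* $(a,o)\in\mathbb R^d\times\mathbb R$. The *drift* of a term is $a^\top u-o$. The current list defines the matrix
$$M=\alpha2^{-J}I+\sum_{(a,o)}aa^\top .$$
Initially $u=0$, and the list holds the *ridge terms* $(\sqrt{\alpha2^{-l}}\,e_i,\,0)$ for $1\le i\le d$ and $1\le l\le J$. Thus $M=\alpha I$ at the start.

**Algorithm 1: STEP($g$).** If $g=0$, do nothing. Otherwise:

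1. Set $\sigma=\sqrt{g^\top M^{-1}g}$, $a=g/\sigma$ and $\tau=\min\{\sigma,1/10\}$.
2. Set $\beta=\tau+5\tau^2$ if $\sigma\le20b$, and $\beta=\tau-5\tau^2$ otherwise.
3. With probability $4\tau^2$, add the *data term* $(a,a^\top u)$ to the list.
4. Using the resulting $M$, set $u\leftarrow u+\beta M^{-1}a$.
5. Discard every term whose drift has absolute value at least $1$.

### 3.2 Theoretical Bound Analysis

Define
$$F(s)=\min\{s,b\}-200\min\{[s]_-^2,\ b[s]_-\},\qquad \Psi(w)=3\sum_{i=1}^dh(\sqrt\alpha\,w_i)+\alpha2^{-J}\|w\|_2^2 .$$

**Lemma 1.** *Let STEP be called on $g_1,\dots,g_n$, each determined by the earlier coin tosses. Let $u_j$ be the vector before call $j$. For every $w\in\mathbb R^d$,*
$$\mathbb E\sum_{j=1}^nF\big(g_j^\top(w-u_j)\big)\le\Psi(w)+\frac12\ln\det\Big(I+\frac4\alpha\sum_{j=1}^n\mathbb E[g_jg_j^\top]\Big).$$

*Proof.* Calls with $g_j=0$ contribute nothing and are omitted. Let $Z_j$ indicate that call $j$ adds a term, and put $\xi_j=a_j^\top(w-u_j)$. For each term $e=(a,o)$ that is ever stored, put $\xi_e=a^\top w-o$. This equals $\xi_j$ for the term added in call $j$. Let $\delta_e$ be the drift of $e$ when it is discarded, or its final drift if it survives.

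*Drifts are bounded.* We always have $0\le\beta\le1/20$. In step 4, the vector $a_j$ and every stored vector have $M^{-1}$-norm at most $1$. By Cauchy–Schwarz, one call changes a drift by at most $1/20$. Hence $|\delta_e|\le21/20$.

*The potential.* Consider $P=(w-u)^\top M(w-u)$. Its initial value is $\alpha2^{-J}\|w\|_2^2+\sum_{e\text{ ridge}}\xi_e^2$. Steps 3 and 4 of call $j$ increase it by at most $Z_j\xi_j^2-2\beta_j\xi_j+\beta_j^2$. Discarding $e$ decreases it by $(\xi_e-\delta_e)^2$. Its final value is at least the sum of $(\xi_e-\delta_e)^2$ over the surviving terms. When these facts are added, every $\xi_e^2$ cancels, leaving
$$\sum_j\Big(\beta_j\xi_j-\frac{\beta_j^2}2\Big)\le\frac{\alpha2^{-J}}2\|w\|_2^2+\sum_e\Big(\xi_e\delta_e-\frac{\delta_e^2}4\Big)-\frac14\sum_e\delta_e^2.\tag{2}$$
We have $\xi_e\delta_e-\delta_e^2/4\le\min\{\xi_e^2,\frac{21}{20}|\xi_e|\}$. Since $\sum_{l\ge1}2^{-l}=1$ and $\frac{21}{20}\sum_{l\ge1}2^{-l/2}<3$, the ridge terms of coordinate $i$ contribute at most $3h(\sqrt\alpha w_i)$ to the middle sum. A data term added in call $j$ contributes at most $\frac54|\xi_j|$.

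*Few terms survive.* Let $S$ be the set of calls whose data terms survive, and let $n_0$ be the number of discarded ridge terms. Let $\Lambda$ be the final matrix $M$ without its data terms. Within one coordinate, a larger ridge term is discarded no later than a smaller one. Each discard therefore halves a diagonal entry, and $\det\Lambda=\alpha^d2^{-n_0}$.

For $j\in S$, the matrix at the start of call $j$ dominates $\Lambda_j=\Lambda+\sum_{i\in S,\,i<j}a_ia_i^\top$. Thus $a_j^\top\Lambda_j^{-1}a_j\ge1$, and adding $a_ja_j^\top$ to $\Lambda_j$ at least doubles its determinant. Since $\Lambda\preceq\alpha I$, it follows that
$$|S|\le n_0+Q,\qquad Q=\log_2\det\Big(I+\frac1\alpha\sum_jZ_ja_ja_j^\top\Big).\tag{3}$$
Every discarded term has $\delta_e^2\ge1$, so $\sum_e\delta_e^2\ge n_0+\sum_jZ_j-|S|\ge\sum_jZ_j-Q$. Substituting into (2) gives
$$\sum_j\Big[\beta_j\xi_j-\frac{\beta_j^2}2+Z_j\Big(\frac14-\frac54|\xi_j|\Big)\Big]\le\Psi(w)+\frac Q4.\tag{4}$$

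*Expectations.* Drop the index $j$ and write $s=\sigma\xi=g^\top(w-u)$. Given the past, the bracket in (4) has mean
$$\Xi=\beta\xi-5\tau^2|\xi|+\tau^2-\beta^2/2.$$
We claim that $\Xi\ge F(s)$.

If $\sigma\le20b$, then $\tau=\sigma$ and $\beta\le1.1\sigma$, so $\Xi\ge s-(10\sigma[s]_--\sigma^2/3)$. The expression in parentheses is at most $75[s]_-^2$ and at most $200b[s]_-$, which gives the claim.

If $\sigma>20b$, then $\Xi\ge\tau\xi-10\tau^2[\xi]_++\tau^2/2$. There are three cases.

- If $s\le0$, then $\Xi\ge\tau\xi\ge s$.
- If $s>0$ and $\sigma\ge1/10$, then $\Xi\ge1/200\ge b$.
- If $s>0$ and $\sigma<1/10$, then $\Xi\ge(1-10\sigma)\min\{s,b\}+\sigma^2/2\ge\min\{s,b\}$.

This proves the claim. Finally, $\mathbb E[Z_ja_ja_j^\top]\preceq4\mathbb E[g_jg_j^\top]$. Take expectations in (4), and use the concavity and monotonicity of $\ln\det$ together with $1/(4\ln2)<1/2$. ∎

## 4 Derived Algorithms

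Fix $\gamma\in(0,1/8]$, and set $\kappa=\gamma/2400$ and $b=3\kappa$. Scores pass through the odd function
$$\phi(z)=\operatorname{sign}(z)\min\{1,\ |z|+\gamma z^2\}.$$
Applying $\phi$ amounts to rescaling the weight vector once $x_t$ is known, which changes neither its support nor the predicted label. The weight vector of SSOL also depends on $x_t$, so the protocol is the same.

### 4.1 Second Order Algorithm

**Algorithm 2.** Given $\alpha,J,\gamma$ and thresholds $\lambda_t\ge0$, for $t=1,\dots,T$:

1. Set $w_t=\operatorname{sign}(u)\odot[\,|u|-\lambda_t]_+$, coordinatewise.
2. Receive $x_t$ and output $q_t=\phi(w_t^\top x_t)$.
3. Receive $y_t$. Set $\mu_t=y_tw_t^\top x_t$ and $c_t=1+3\gamma\min\{[\mu_t]_-,1\}$.
4. If $y_tq_t<1$, call STEP$(\kappa c_ty_tx_t)$.

To connect Lemma 1 to the hinge loss, define
$$G(s)=\min\{s,3\}-\tfrac\gamma4h([s]_-),\qquad f(m)=\ell(m)+4\gamma h([m]_-).$$
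The function $G$ is nondecreasing and satisfies $G(s)\le F(\kappa s)/\kappa$. The function $f$ is nonnegative and $2$-Lipschitz.

**Lemma 2.** *Suppose $\phi(\mu)<1$, and let $c=1+3\gamma\min\{[\mu]_-,1\}$. For every real $m$,*
$$\ell(\phi(\mu))+\tfrac\gamma2\min\{\mu^2,1\}\le G\big(c(m-\mu)\big)+f(m).$$

*Proof.* Replacing $m$ by $\min\{m,1\}$ and $\mu$ by $\max\{\mu,-1\}$ preserves the left side and does not increase the right side. So assume $m\le1$ and $\mu\ge-1$. Since $c\le11/8$, we have $c(m-\mu)<3$ and $c^2\le2$. Write $H=h([m]_-)$.

Suppose $\mu\ge0$. Then $c=1$, $\mu<1$, and the left side equals $1-\mu-\gamma\mu^2/2$. The inequality $h(a+a')\le2h(a)+2h(a')$ gives $h([m-\mu]_-)\le2H+2\mu^2$. The right side is therefore at least $1-\mu-\frac\gamma2(H+\mu^2)+4\gamma H$, which suffices.

Suppose $\mu=-\zeta$ with $0<\zeta\le1$. The left side is at most $1+\zeta+\frac32\gamma\zeta^2$. Since $h(c[m+\zeta]_-)\le2H$, the right side is at least
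$$1+\zeta+3\gamma\zeta^2-3\gamma\zeta[m]_-+\tfrac72\gamma H.$$
The inequality $\zeta[m]_-\le\zeta^2/2+H$ completes the proof. ∎

**Theorem 1.** *Let $\|x_t\|_1\le X$ and $y_t\in\{-1,+1\}$ for all $t$. For every $w\in\mathbb R^d$, Algorithm 2 satisfies*
$$\mathbb ER_T(w)\le\frac{\Psi(w)}\kappa+4\gamma V_T(w)+\frac1{2\kappa}\ln\det\Big(I+\frac{8\kappa^2}\alpha\sum_{t=1}^Tx_tx_t^\top\Big)+2X\sum_{t=1}^T\lambda_t .$$

*Proof.* Put $m_t=y_tw^\top x_t$. In a round with an update, let $s_t=\kappa c_ty_tx_t^\top(w-u)$, with $u$ taken before the call. Since $\|u-w_t\|_\infty\le\lambda_t$, we have $s_t/\kappa\ge c_t(m_t-\lambda_tX-\mu_t)$. Lemma 2 with $m=m_t-\lambda_tX$ gives
$$\ell(y_tq_t)+\tfrac\gamma2\min\{\mu_t^2,1\}\le\frac{F(s_t)}\kappa+f(m_t)+2\lambda_tX.\tag{5}$$
In every other round the learner has zero loss, and we regard the round as a call with $g_t=0$. Sum over $t$ and apply Lemma 1, using $g_tg_t^\top\preceq2\kappa^2x_tx_t^\top$ and $\sum_tf(m_t)=L_T(w)+4\gamma V_T(w)$. ∎

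For a direct comparison with (1), we restate the theorem in the parameters of SSOL.

**Corollary 2.** *Let $\eta,r>0$, $\alpha=8/(\eta^2r)$, $\lambda_t=\lambda/t$ and $\theta=\eta r/19200$. If $\theta\ge1$, Algorithm 2 with $\gamma=2400/(\eta r)$ satisfies*
$$\mathbb ER_T(w)\le\frac{9600}\eta\Big[\sum_i\min\{w_i^2,\eta\sqrt r|w_i|\}+2^{-J}\|w\|_2^2+\frac{V_T(w)}r\Big]+\frac{\eta r}2\ln\det A_T+2\lambda X(\ln T+1).$$
*If $\theta<1$, run it with $\gamma=1/8$ on the vectors $x_t/\theta$ and output $\theta q_t$. The same bound then holds with $\sum_t(w^\top x_t)^2$ in place of $V_T(w)$.*

*Proof.* The first statement is Theorem 1 with $\kappa=1/(\eta r)$. For the second, $|q_t|\le1$ implies
$$\ell(\theta y_tq_t)-\ell(m_t)=\theta\big[\ell(y_tq_t)-\ell(m_t/\theta)\big]+\min\{m_t,1\}-\min\{m_t,\theta\}.$$
The final difference is at most $[m_t]_+^2/(4\theta)$. Apply Theorem 1 to the rescaled sequence and multiply by $\theta$. Here $\theta/\kappa=\eta r$, and the score term becomes at most $\sum_t[m_t]_-^2/(2\theta)$. The two score contributions total at most $9600\sum_tm_t^2/(\eta r)$. ∎

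**Remark (comparison).** In both cases the bracket is at most $2w^\top A_Tw$, and $\ln\det A_T\le d\ln(1+X^2T/r)$. Thus (1) is recovered in expectation, up to absolute constants, for all $\eta$ and $r$. A value of $J$ logarithmic in $\|w\|_2$ makes the term $2^{-J}\|w\|_2^2$ negligible.

**Remark (cost).** Maintain $M^{-1}$ by the Sherman–Morrison formula. There are at most $2T+dJ$ insertions and discards, each costing $O(d^2)$. By (3), the expected list length at any time is $O(d\Delta)$, where $\Delta=1+J+\ln(1+\kappa^2X^2T/\alpha)$. The expected total work is therefore $O(Td^2\Delta+d^3J)$. For $T\ge d$ this is within the logarithmic factor $\Delta$ of the cost of full-matrix SSOL.

### 4.2 Budgeted Algorithm

The proof of Theorem 1 did not use the second term on the left of (5). That term can pay for a constant threshold and for the growth of the determinant.

Fix $p\in[1,2]$ and $W>0$ with $B=WX\ge1$. Let $\Gamma=d\ln(1+B^p/d)$, and choose
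$$\sqrt\alpha=\min\{X,\ d^{1/p}/W\},\qquad J=\lceil2\log_2B\rceil,\qquad\lambda_t=\lambda=\frac\gamma{16X}.$$
Let $k$ be any integer with $k\ge(32B/\gamma)^p$.

**Algorithm 3.** Run Algorithm 2 with these parameters, and insert the following loop before step 1 of each round. While more than $k$ coordinates satisfy $|u_i|>\lambda$, let $U$ be the first $k$ of them and make the *pruning call*
$$\text{STEP}\Big(-\frac{2b}{k\lambda}\sum_{i\in U}\operatorname{sign}(u_i)e_i\Big).$$

**Theorem 3.** *Let $\|x_t\|_1\le X$ and $y_t\in\{-1,+1\}$ for all $t$. Algorithm 3 terminates almost surely. Each $w_t$ is chosen before $x_t$ arrives and has at most $k$ nonzero entries. For every $w$ with $\|w\|_p\le W$,*
$$\mathbb ER_T(w)\le5\gamma L_T(w)+\frac{18000\,\Gamma}\gamma .$$
*The expected number of pruning calls is $O(L_T(w)+\Gamma/\gamma)$.*

*Proof.* Consider the first $n$ calls of STEP, padding with zero calls if the run ends sooner. Among them, let $N$ count the ordinary updates and $N'$ the pruning calls. Let $\widehat L$ be the learner's loss in the rounds of those $N$ updates.

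For an ordinary update, $\min\{\mu_t^2,1\}+\ell(y_tq_t)\ge1/2$. Indeed, the loss is at least $1$ if $\mu_t\le0$, and otherwise the sum equals $1-\mu_t+(1-\gamma)\mu_t^2$. Since $2\lambda X=\gamma/8$, inequality (5) gives
$$(1-\gamma/2)\,\ell(y_tq_t)+\gamma/8\le F(s_t)/\kappa+f(m_t).\tag{6}$$

For a pruning call, Hölder's inequality and $k^{1/p}\ge2W/\lambda$ give $\sum_{i\in U}|w_i|\le Wk^{1-1/p}\le k\lambda/2$. Hence $g^\top(w-u)\ge b$, and the call has $F/\kappa=3$. Also, $k\ge32/\gamma$ implies
$$\|g\|_2^2=\frac{4b^2}{k\lambda^2}\le\frac{288\kappa^2X^2}\gamma\le\frac{\kappa X^2}2 .$$

We next bound the right side of Lemma 1. We have $h(a)\le|a|^p$ and $\Gamma\ge(\ln2)\min\{B^p,d\}$, so
$$\Psi(w)\le3\min\{B^p,d\}+1\le6\Gamma .$$
Let $C=4\sum_j\mathbb E[g_jg_j^\top]$. Since $\alpha\le X^2$, we have $I+C/\alpha\preceq(X^2/\alpha)(I+C/X^2)$. Therefore
$$\ln\det(I+C/\alpha)\le d\ln\frac{X^2}\alpha+\frac{\operatorname{tr}C}{X^2}\le2\Gamma+8\kappa^2\,\mathbb EN+2\kappa\,\mathbb EN'.$$

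Sum (6), add the pruning calls, and use $0\le f\le(1+4\gamma)\ell$. Lemma 1 yields
$$(1-\tfrac\gamma2)\mathbb E\widehat L+\tfrac\gamma8\mathbb EN+3\mathbb EN'\le(1+4\gamma)L_T(w)+\frac{7\Gamma}\kappa+4\kappa\,\mathbb EN+\mathbb EN'.$$
Because $4\kappa\le\gamma/8$, this reduces to
$$(1-\tfrac\gamma2)\mathbb E\widehat L+2\mathbb EN'\le(1+4\gamma)L_T(w)+16800\,\Gamma/\gamma .$$
Let $n\to\infty$. By monotone convergence, the number of pruning calls has the stated finite mean, so every loop ends almost surely. The exit condition of the loop gives the sparsity claim. Dividing by $1-\gamma/2\ge15/16$ gives the regret bound. ∎

**Remark.** With $\lambda=0$ and no pruning, the same proof gives the regret bound assuming only $\|x_t\|_2\le X$.

**Remark.** The gain over (1) can be arbitrarily large. Take $B\ge2$, features indexed $0,\dots,T$, examples $x_t=(y_t/B)e_0+e_t/2$, and $w=Be_0$. Then $L_T(w)=0$ and $\ln\det A_T\ge T\ln(1+\frac1{4r})\ge T/(1+4r)$. Even if its middle term is sharpened to $\frac{\eta r}2\ln\det A_T$, the right side of (1) is at least
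$$\sqrt{\frac{(rB^2+T)\,T}{1+4r}}\ \ge\ \min\{B\sqrt T/2,\ T\}$$
for all $\eta$ and $r$. The Perceptron mistake bound is of order $B^2$. Theorem 3 with $p=1$ and $\gamma=1/8$ gives expected hinge loss $O(B)$ with $O(B)$ nonzero weights.

## 5 Lower Bounds

Call a learner *$k$-sparse* if it selects at most $k$ features before each round and sees only those entries of $x_t$ until it has predicted. It then sees all of $(x_t,y_t)$. Its prediction may be any randomized function of what it has seen. The case $k=d$ imposes no restriction.

Let $\mathcal R_k(L)$ be the infimum over such learners of the supremum of $\mathbb ER_T(w)$. The supremum ranges over all $T$, all sequences with $\|x_t\|_1\le X$, and all $w$ with $\|w\|_p\le W$ and $L_T(w)\le L$.

**Theorem 4.** *Let $d\ge2$, $p\in[1,2]$, $L\ge0$ and $B=WX\ge1$. With absolute implied constants,*
$$\mathcal R_d(L)=\Theta\big(\Gamma+\sqrt{\Gamma L}\big).$$
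*If moreover $B\ge4$ and $(256B)^p\le k<d/2$, then*
$$\mathcal R_k(L)=\Theta\Big(B^p+\sqrt{B^pL}+\frac{BL}{k^{1/p}}\Big).$$

The first lower bound combines binary search, used for fat-shattering in [3], with the repetition argument of Ben-David, Pál and Shalev-Shwartz [21]. Since the hinge loss is unbounded, the margins must be controlled from above as well as from below.

*Proof.* *Upper bounds.* Let $\gamma_0=\min\{1/8,\sqrt{\Gamma/L}\}$, with $\gamma_0=1/8$ if $L=0$. Apply Theorem 3 with $\gamma=\gamma_0$ for the first claim, and with $\gamma=\max\{\gamma_0,32B/k^{1/p}\}\le1/8$ for the second. In the second case $d\ge B^p$, so $\Gamma=\Theta(B^p)$.

For the lower bounds, rescale so that $X=1$ and $W=B$. We use random sequences drawn independently of the learner. Some fixed realization then has at least the average regret.

*A tree with bounded margins.* We construct an integer $n=\Omega(\Gamma)$, points $z_j$ depending only on signs $\varepsilon_1,\dots,\varepsilon_{j-1}$, and vectors $w_\varepsilon$ such that
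$$\|z_j\|_1\le1,\qquad\|w_\varepsilon\|_p\le B,\qquad\varepsilon_jw_\varepsilon^\top z_j\in[1,2]\tag{7}$$
for all $j\le n$ and $\varepsilon\in\{-1,+1\}^n$. Put $\rho=B/d^{1/p}$, so that $\Gamma=d\ln(1+\rho^p)$.

If $\rho<8$, take $n=\min\{d,\lfloor B^p\rfloor\}$, $z_j=e_j$ and $w_\varepsilon=\sum_j\varepsilon_je_j$. Here $\Gamma\le\min\{B^p,d\ln65\}\le10n$.

If $\rho\ge8$, let $n_1=\lfloor\log_4(\rho/2)\rfloor\ge1$. On a pair of coordinates, define
$$v_j=\sum_{i\le j}\varepsilon_i4^{-i},\qquad z_j=\frac{3\cdot4^j}{2\rho}\,(1,-v_{j-1}),\qquad w_\varepsilon=\rho\,(v_{n_1},1),$$
for $j\le n_1$, with $v_0=0$. We have $|v_j|\le1/3$ and $\varepsilon_j4^j(v_{n_1}-v_{j-1})\in[2/3,4/3]$. So the margins lie in $[1,2]$, and $\|z_j\|_1\le2\cdot4^{n_1}/\rho\le1$. Repeat the construction with fresh signs on $\lfloor d/2\rfloor$ disjoint pairs. Every weight has absolute value at most $\rho$, so (7) holds with $n=n_1\lfloor d/2\rfloor=\Omega(\Gamma)$.

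*Unrestricted learners.* Present each $z_j$ for $\nu$ consecutive rounds with independent uniform labels. Let $Y_j$ be the sum of these labels, and let $\varepsilon_j$ be its sign, with ties resolved as $+1$. Since $\ell(q)+\ell(-q)\ge2$, every learner has expected loss at least $n\nu$.

If $L<n$, take $\nu=1$. Then $w_\varepsilon$ has zero loss, and the expected regret is at least $n$.

If $L\ge n$, take $\nu=\lfloor L/n\rfloor$. The comparator $w_\varepsilon/2$ has all its scores in $[-1,1]$, so its loss is at most $n\nu-\frac12\sum_j|Y_j|\le L$. Khintchine's inequality gives $\mathbb E|Y_j|\ge\sqrt{\nu/2}$. The expected regret is thus at least $\sqrt{nL}/4$.

In both cases the regret is $\Omega(\Gamma+\sqrt{\Gamma L})$.

*Sparse learners.* The preceding bound also applies to $k$-sparse learners, and it dominates $BL/k^{1/p}$ when $L<2$. So let $L\ge2$ and $T=\lfloor L/2\rfloor$. Use features $0,1,\dots,2k$, and draw each example independently:

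- With probability $1/3$, set $x=e_0/2$ and $y=-1$.
- With probability $2/3$, set $x=(e_0+e_i)/2$ and $y=+1$, where $i$ is uniform on $\{1,\dots,2k\}$.

Whatever $k$ features the learner selects, with probability at least $1/3$ the example is positive and its feature $i$ is not selected. The learner then sees exactly what it sees on a negative example. Its expected loss per round is therefore at least $\frac13\min_q(\ell(q)+\ell(-q))=2/3$.

Let $\epsilon=B/(4(2k)^{1/p})\le1$. Give the comparator weight $2(1-\epsilon)$ on feature $0$ and weight $2\epsilon$ on each of features $1,\dots,2k$. Then $\|w\|_p\le2+B/2\le B$. Its loss is $0$ on positive examples and $2-\epsilon$ on negative ones, so $L_T(w)\le L$ on every realization. The expected regret is at least $\epsilon T/3\ge BL/(96k^{1/p})$.

The larger of the two lower bounds is at least half their sum, which proves the second claim. ∎

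**Remark.** A budget of order $\min\{B^p,d\}$ is necessary for any bound independent of $T$. Suppose $4k\le\min\{B^p,d\}$. Draw $x_t$ uniformly from $e_1,\dots,e_{4k}$, with half of these points labelled positive and half negative. A comparator with weights $\pm1$ has zero loss. For each label, a $k$-sparse learner meets that label while seeing only zeros with probability at least $1/4$. It loses at least $1/2$ per round in expectation, so $\mathcal R_k(0)=\infty$.

## 6 Conclusions and Future Work

We strengthened the regret bound of SSOL so that large weights cost only linearly and correctly classified examples add nothing to the score term. The same update supports a constant threshold and a hard feature budget, and its regret is minimax optimal in the ranges of Theorem 4.

The guarantees hold in expectation, the constants are large and have not been optimized, and the optimal tuning uses bounds on $W$ and $L$. We have not evaluated the algorithms experimentally. Natural next steps are a deterministic version of the same cost, automatic tuning under a fixed budget, and the exact rate for $d/2\le k<d$.

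## References

[1] D. Wang, P. Wu, P. Zhao and S. C. H. Hoi. A framework of sparse online learning and its applications. arXiv:1507.07146, 2015.

[2] D. J. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. NeurIPS, 2018.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[4] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[5] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[6] J. Langford, L. Li and T. Zhang. Sparse online learning via truncated gradient. JMLR, 2009.

[7] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

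[8] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization, 2010.

[9] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. JMLR, 2013.

[10] D. Foster, S. Kale and H. Karloff. Online sparse linear regression. COLT, 2016.

[11] N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order Perceptron algorithm. SIAM Journal on Computing, 2005.

[12] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[13] F. Orabona, K. Crammer and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. Machine Learning, 2015.

[14] Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.

[15] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

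[16] D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. Mathematical Programming, 1995.

[17] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[18] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[19] D. Calandriello, A. Lazaric and M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.

[20] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. NeurIPS, 2020.

[21] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
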